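# Dynamic Regret of Semi-Online Cooperative MIMO Precoding: A Short Proof under Strong Convexity and a Corrected Bound without It

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the dynamic regret bound of Wang, Dong, Liang, Boudreau, and Abou-Zeid for Semi-Online Precoding with Information Parsing (SOPIP), in which a central controller (CC) and several access points (APs) take inexact gradient steps under delay. The original proof relies on the precoding loss being 2-strongly convex. Under that same premise, we derive the bound with its stated constants from one scalar recursion. The premise is asserted in the original work for all bounded channels, but it fails whenever antennas outnumber users. We show by example that the bound itself can be false without it. We then give a corrected bound for arbitrary bounded channels and zero local delay. It recovers the original constants when the CC has accurate channel state information (CSI), or takes at most $\alpha$ steps of size $1/\alpha$.**

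***Index Terms*—Dynamic regret, cooperative precoding, inexact gradient, feedback delay, nonexpansive mapping.**

## I. Introduction

Cooperative multiple-input multiple-output (MIMO) transmission needs global CSI, which a non-ideal backhaul delivers late. The SOPIP algorithm of Wang *et al.* [1] therefore splits each precoder update in two. The CC takes $J_{\rm CC}$ projected gradient steps using old global CSI, and the APs take $J_{\rm AP}$ further steps using fresher local CSI. The main theorem of that work [1, Theorem 1] bounds the dynamic regret in terms of the delay $\tau$, the path length $\Pi_T$ of the desired precoders, and the accumulated gradient error $\Delta_T$.

The original proof goes through a one-step estimate for squared distances. That estimate combines a three-point inequality, smoothness, two uses of strong convexity, and Young's inequality with a free parameter. The proof then takes square roots and sums over the two phases separately.

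There is also a difficulty with the statement. Strong convexity is presented in [1, Lemma 1] as a consequence of bounded channel power, but it is an additional condition on the channel. Read without this condition, the theorem is false, so it cannot be proved in that generality. The contributions of this paper are the following.

- Under the strong convexity used in [1], we prove the theorem with its constants, for every delay, step size, and number of steps that it allows (Theorem 1). The proof uses no lemma from [1], and all it needs from the projection is nonexpansiveness. The same recursion covers local CSI delay and squared variation measures.
- We give a scalar counterexample to the theorem without strong convexity (Proposition 1). It uses inaccurate CSI and many steps at the CC.
- For arbitrary bounded channels and zero local delay, which is the setting of [1, Theorem 1], we prove a corrected bound (Theorem 2). For fixed algorithm parameters, it has the growth rate claimed in [1]. It implies the original inequality if the CC has accurate CSI or $J_{\rm CC}\le\alpha$ (Corollary 1).

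*Organization:* Section II reviews earlier work, and Section III states the model and the bound. Section IV contains the short proof. Section V, which that proof does not use, treats general channels. Section VI concludes the paper.

*Notations:* We write $\langle\mathbf X,\mathbf Y\rangle=\Re\{\mathrm{tr}\{\mathbf X^H\mathbf Y\}\}$, and $\|\cdot\|$ is the Frobenius norm. The positive semidefinite order is $\preceq$. We set $0^0=1$.

## II. Related Work

### A. Hierarchical Online Optimization

SOPIP was introduced for accurate CSI in [2], and extended to inaccurate and locally delayed CSI in [1]. A version for general costs appears in [3], where strong convexity is an explicit assumption and a similar squared one-step estimate is used. We know of no other proof of the SOPIP bound.

### B. Tracking by Contraction

Path-length regret bounds for strongly convex losses were obtained by contraction in [4], and for inexact proximal methods in [5], [6]. The argument closest to our Theorem 1 is that of Bernstein and Dall'Anese [7, Theorem 1], who track the fixed point of an inexact contraction by the triangle inequality. That technique is not ours. We observe that it handles both phases of SOPIP at once and recovers the constants of [1]. Squared path-length bounds originate in [8], and versions with one gradient query per slot appear in [9], [10].

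### C. Losses without Strong Convexity

Yang *et al.* [11] obtained regret linear in the path length for smooth convex losses whose gradients vanish at a feasible minimizer. That result concerns one exact step with one-slot delay. Our Theorem 2 uses their idea of paying for the loss by a telescoping decrease in distance. Inexact online methods without strong convexity are studied in [6], [12], and the principle that gradient errors need not accumulate in the objective value is familiar from [13]. The additional work here is to control a loss incurred in the middle of a run of inexact steps, with the constants of [1].

## III. System Model and Problem Formulation

### A. Cooperative Precoding Model

There are $C$ APs with $N$ antennas in total, serving $K$ users. A precoder $\mathbf V\in\mathbb C^{N\times K}$ has one block $\mathbf V^c$ for each AP $c$. The feasible set
$$\mathcal V=\{\mathbf V:\|\mathbf V^c\|^2\le P^c_{\max}\text{ for all }c\},\qquad P^c_{\max}>0,$$
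has diameter $R=2(\sum_cP^c_{\max})^{1/2}$. At slot $t$, the channel is $\mathbf H_t\in\mathbb C^{K\times N}$, with $\|\mathbf H_t\|^2\le B$. The desired precoder $\mathbf W_t\in\mathcal V$ may come from any precoding rule.

Let $\mathbf A_t=\mathbf H_t^H\mathbf H_t$, so that $\mathbf 0\preceq\mathbf A_t\preceq B\mathbf I$. The loss and its gradient, normalized as in [1], are
$$f_t(\mathbf V)=\|\mathbf H_t(\mathbf V-\mathbf W_t)\|^2,\qquad \nabla f_t(\mathbf V)=\mathbf A_t(\mathbf V-\mathbf W_t).$$
Since $f_t(\mathbf W_t)=0$, the dynamic regret is $\mathrm{RE}^{\rm d}_T=\sum_{t=1}^Tf_t(\mathbf V_t)$. With $D=BR$, we have
$$f_t(\mathbf V)\le B\|\mathbf V-\mathbf W_t\|^2\le D\|\mathbf V-\mathbf W_t\|,\qquad \mathbf V\in\mathcal V.\tag{1}$$

### B. The SOPIP Updates

Throughout, $\alpha\ge B$ and $J=J_{\rm AP}+J_{\rm CC}\ge1$. Let $\mathcal P$ be the projection onto $\mathcal V$. A *step on $f_s$* with gradient error $\mathbf E$ maps $\mathbf X\in\mathcal V$ to
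$$\mathbf X^+=\mathcal P\Big\{\mathbf X-\frac1\alpha\big(\nabla f_s(\mathbf X)+\mathbf E\big)\Big\}.\tag{2}$$

Let $\tau_r\ge1$ be the round-trip delay, $\tau_l\ge0$ the local delay, and $\tau=\tau_r+\tau_l$. The precoders $\mathbf V_1,\dots,\mathbf V_\tau\in\mathcal V$ are arbitrary. For $t>\tau$, SOPIP uses channel estimates $\hat{\mathbf H}_s$ and the corresponding desired precoders $\hat{\mathbf W}_s$ as follows.

1. Starting from $\mathbf V_{t-\tau}$, the CC takes $J_{\rm CC}$ steps on $f_s$, $s=t-\tau$, and obtains $\hat{\mathbf V}_t$. Its gradient estimate is $\hat{\mathbf H}_s^H\hat{\mathbf H}_s(\mathbf X-\hat{\mathbf W}_s)$.
2. Starting from $\hat{\mathbf V}_t$, the APs take $J_{\rm AP}$ steps on $f_s$, $s=t-\tau_l$, and obtain $\mathbf V_t$. Block $c$ of their gradient estimate is
$$(\hat{\mathbf H}_s^c)^H\Big(\hat{\mathbf H}_s^c\mathbf X^c+\sum_{l\ne c}\hat{\mathbf H}^l_{t-\tau}\hat{\mathbf V}^l_t-\hat{\mathbf H}_{t-\tau}\hat{\mathbf W}_{t-\tau}\Big).$$

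The per-AP projections in [1] together form $\mathcal P$, because $\mathcal V$ is a product set.

As in [1], let $\delta_s$ bound the norm of the error in both estimates of $\nabla f_s$, uniformly over $\mathcal V$. Define
$$\Delta_T=\sum_{t=1}^T\delta_t,\qquad \Pi_T=\sum_{t=1}^T\|\mathbf W_t-\mathbf W_{t-1}\|.$$
For $t>\tau$, let $p_t=\sum_{i=t-\tau+1}^t\|\mathbf W_i-\mathbf W_{i-1}\|$. Each increment occurs in at most $\tau$ of these sums, so $\sum_{t=\tau+1}^Tp_t\le\tau\Pi_T$.

### C. The Dynamic Regret Bound

For $\alpha\ge B\ge2$ and $\gamma\in(0,4)$, set
$$\eta=\frac{\alpha-2}{\alpha+2-\gamma},\qquad\beta=\frac4{\gamma(\alpha+2-\gamma)}.$$
The conclusion of [1, Theorem 1], stated there for $\tau_l=0$, is
$$\mathrm{RE}^{\rm d}_T\le2\tau DR+\frac{2D}{1-\eta^{J/2}}\Big(\tau R+\tau\Pi_T+\frac{2\sqrt\beta}{1-\sqrt\eta}\Delta_T\Big).\tag{3}$$

Its proof uses the 2-strong convexity inequality [1, (13)]. Since
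$$f_t(\mathbf U)-f_t(\mathbf V)-2\langle\nabla f_t(\mathbf V),\mathbf U-\mathbf V\rangle=\|\mathbf H_t(\mathbf U-\mathbf V)\|^2$$
and $\mathcal V$ has nonempty interior, that inequality is equivalent to
$$\mathbf A_t\succeq\mathbf I\quad\text{for all }t.\tag{4}$$
Likewise, the smoothness inequality [1, (14)] is equivalent to $\mathbf A_t\preceq\frac B2\mathbf I$. We do not need this second condition to prove (3).

We use only two facts about the constants:
$$\sqrt\eta\ge1-\frac2\alpha,\qquad\frac{\sqrt\beta}{1-\sqrt\eta}\ge1.\tag{5}$$
The first holds because $\eta\ge\frac{\alpha-2}{\alpha+2}\ge\frac{(\alpha-2)^2}{\alpha^2}$. The second holds because $(1-\sqrt\eta)^2\le1-\eta=\frac{\gamma(4-\gamma)}4\beta\le\beta$.

## IV. Performance Analysis under Strong Convexity

### A. A Short Proof of the Bound

The projection is nonexpansive and fixes $\mathbf W_s$. Hence, for any channel, a step (2) satisfies
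$$\|\mathbf X^+-\mathbf W_s\|\le\Big\|\Big(\mathbf I-\frac{\mathbf A_s}\alpha\Big)(\mathbf X-\mathbf W_s)\Big\|+\frac{\|\mathbf E\|}\alpha.\tag{6}$$

**Theorem 1.** Assume (4), $\alpha\ge B\ge2$, and $J\ge1$. Let $\rho=1-1/\alpha$. For any $\tau_l\ge0$, SOPIP satisfies
$$\mathrm{RE}^{\rm d}_T\le\frac D{1-\rho^J}\big(\tau R+\tau\Pi_T+2\Delta_T\big).\tag{7}$$
In particular, (3) holds for every $\gamma\in(0,4)$.

*Proof:* We have $\mathbf 0\preceq\mathbf I-\mathbf A_s/\alpha\preceq\rho\mathbf I$. By (6), a step on $f_s$ turns a distance $d$ from $\mathbf W_s$ into at most $\rho d+(1-\rho)\delta_s$. Thus $n$ steps turn it into at most $\rho^nd+\delta_s$.

Let $e_t=\|\mathbf V_t-\mathbf W_t\|$. Apply this estimate to the CC's steps with reference point $\mathbf W_{t-\tau}$, and then to the APs' steps with reference point $\mathbf W_{t-\tau_l}$. Moving the reference point from $\mathbf W_{t-\tau}$ to $\mathbf W_{t-\tau_l}$, and then to $\mathbf W_t$, costs at most $p_t$ in total. Therefore,
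$$e_t\le\rho^Je_{t-\tau}+p_t+\delta_{t-\tau}+\delta_{t-\tau_l},\qquad t>\tau.\tag{8}$$
Summing over $t$, with $e_t\le R$ for $t\le\tau$, gives
$$(1-\rho^J)\sum_{t=1}^Te_t\le\tau R+\tau\Pi_T+2\Delta_T.$$
By (1), this proves (7).

Finally, (5) gives $\rho\le(1+\sqrt\eta)/2$. Convexity of $x\mapsto x^J$ then gives $1-\rho^J\ge(1-\eta^{J/2})/2$. Substituting this into (7) and using the second part of (5), we obtain (3). ■

### B. Discussion

**Remark 1.** Theorem 1 already includes local CSI delay. The bound for that case in [1, Theorem 3(i)] has $D$ in place of $2D$ before the parentheses in (3). Under the condition $\mathbf A_t\preceq\frac B2\mathbf I$ used in [1], the right-hand sides of (1) and (7) are halved, so that constant is recovered too.

**Remark 2.** Let $\Pi_{2,T}=\sum_t\|\mathbf W_t-\mathbf W_{t-1}\|^2$ and $\Delta_{2,T}=\sum_t\delta_t^2$. Taking the Euclidean norm over $t$ in (8), instead of the sum, gives
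$$(1-\rho^J)\Big(\sum_{t=1}^Te_t^2\Big)^{1/2}\le\sqrt\tau R+\tau\sqrt{\Pi_{2,T}}+2\sqrt{\Delta_{2,T}}.$$
Under the assumptions of Theorem 1, (1) then yields
$$\mathrm{RE}^{\rm d}_T\le\frac{3B}{(1-\rho^J)^2}\big(\tau R^2+\tau^2\Pi_{2,T}+4\Delta_{2,T}\big).$$
This is the growth rate of [1, Theorems 2 and 3(ii)], now for every $J\ge1$. We do not claim the constants of those two results.

**Remark 3.** The one-step estimate [1, Lemma 2] is not valid as stated, even under (4). For $N=K=1$, $H_t=1$, and $\alpha=B=2$, we have $\eta=0$, whereas an exact step only halves the distance to $W_t$. The constants in (3) survive because (1) saves a factor of two over the corresponding estimate [1, (23)].

## V. SOPIP without Strong Convexity

Condition (4) cannot hold when $N>K$, since $\mathbf A_t$ has rank at most $K$. In this section, we first show that it cannot simply be deleted, and then give a bound that does not need it.

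### A. A Counterexample

**Proposition 1.** There is an instance with $\alpha=B=2$ and $\tau_l=0$, violating (4), for which (3) is false.

*Proof:* Take $C=N=K=1$, $P^1_{\max}=1$, $\tau=1$, and $\gamma=2$. Then $R=2$, $D=4$, $\eta=0$, and $\beta=1$. Let $J_{\rm AP}=0$, $J_{\rm CC}=J\ge25$, $\sigma=J^{-1/2}$, and let $T$ be even. Use the channel inversion rule $W=\sqrt2\sigma/H$, with $W=0$ when $H=0$, on the following channels.

| Slot | $H_t$ | $\hat H_t$ | $W_t$ | $\hat W_t$ |
|---|---|---|---|---|
| $t$ even | $\sqrt2$ | $\sqrt2$ | $\sigma$ | $\sigma$ |
| $t$ odd | $0$ | $\sqrt2\sigma$ | $0$ | $1$ |

Since $\hat H_t\hat W_t$ is constant, the two gradient estimates in Section III-B coincide. They are exact for even $t$ and have error $2(X-1)/J$ for odd $t$. Hence $\Delta_T=2T/J$ and $\Pi_T=T/\sqrt J$.

Start at $V_1=\sigma$. A step on $f_t$ maps $X$ to $\sigma$ for even $t$, and to $X+(1-X)/J$ for odd $t$. Thus $V_t=\sigma$ for odd $t$, while for even $t$,
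$$V_t-W_t=(1-\sigma)\big(1-(1-1/J)^J\big)\ge\tfrac45(1-e^{-1})>\tfrac12.$$
It follows that $\mathrm{RE}^{\rm d}_T\ge T/4$. The right-hand side of (3) equals $32+8T/\sqrt J+32T/J$. For $J=10^4$ and $T=200$, this is $48.64$, while the regret is at least $50$. ■

### B. A Bound for Arbitrary Channels

In the example, small errors at the CC add up over many steps, and the true channel does not oppose them. To measure this effect, let $\varepsilon_t\le\delta_t$ be the largest error over $\mathcal V$ of the CC's estimate of $\nabla f_t$. Set
$$\Delta_T^{\rm CC}=\sum_{t=1}^T\varepsilon_t,\qquad q=1-\frac B\alpha.$$
The next lemma takes the place of contraction.

**Lemma 1.** Let $\alpha\ge B$, and consider a step (2) with $\|\mathbf E\|\le\delta$. Write $f=f_s$ and $d(\mathbf X)=\|\mathbf X-\mathbf W_s\|$. Then
$$d(\mathbf X^+)\le d(\mathbf X)-\frac{1-q^2}{2D}f(\mathbf X)+\frac\delta\alpha,\tag{9}$$
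$$f(\mathbf X^+)\ge q^2f(\mathbf X)\quad\text{if }\mathbf E=\mathbf 0,\tag{10}$$
$$f(\mathbf X^+)\le\max\{f(\mathbf X),2R\delta\}.\tag{11}$$

*Proof:* See the Appendix.

**Theorem 2.** Let $\tau_l=0$, $\alpha\ge B$, and $J\ge1$. Put $w=J_{\rm AP}(1-q^2)+1-q^{2J_{\rm CC}}>0$. For any channels with $\|\mathbf H_t\|^2\le B$, SOPIP satisfies
$$\mathrm{RE}^{\rm d}_T\le\tau DR+4R\Delta_T+\frac{2D}w\Big(\tau R+\tau\Pi_T+\frac{J_{\rm CC}}\alpha\Delta_T^{\rm CC}\Big).\tag{12}$$

*Proof:* Fix $t$ with $\tau<t\le T$, and let $d(\mathbf X)=\|\mathbf X-\mathbf W_t\|$. All steps on $f_t$ form one run: the APs go from $\hat{\mathbf V}_t$ to $\mathbf V_t$, and the CC continues to $\hat{\mathbf V}_{t+\tau}$. The last point depends only on $\mathbf V_t$, $\hat{\mathbf H}_t$, and $\hat{\mathbf W}_t$, so it is defined even if $t+\tau>T$.

By repeated use of (11), every AP iterate $\mathbf X$ satisfies $f_t(\mathbf X)\ge f_t(\mathbf V_t)-2R\delta_t$. Also, $1/\alpha=(1-q)R/D\le(1-q^2)R/D$. Summing (9) over the AP steps gives
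$$d(\mathbf V_t)\le d(\hat{\mathbf V}_t)-\frac{J_{\rm AP}(1-q^2)}{2D}\big(f_t(\mathbf V_t)-4R\delta_t\big).\tag{13}$$

For the CC, let $\mathbf X_j$ be the result of $j$ exact steps on $f_t$ from $\mathbf V_t$. Then
$$\begin{aligned}d(\hat{\mathbf V}_{t+\tau})&\overset{(a)}\le d(\mathbf X_{J_{\rm CC}})+\frac{J_{\rm CC}}\alpha\varepsilon_t\\&\overset{(b)}\le d(\mathbf V_t)-\frac{1-q^{2J_{\rm CC}}}{2D}f_t(\mathbf V_t)+\frac{J_{\rm CC}}\alpha\varepsilon_t.\end{aligned}\tag{14}$$
Here $(a)$ holds because the exact step is a nonexpansive map, from which each CC step differs by at most $\varepsilon_t/\alpha$. For $(b)$, sum (9) with $\delta=0$ and use $f_t(\mathbf X_j)\ge q^{2j}f_t(\mathbf V_t)$, which follows from (10).

Adding (13) and (14), we have
$$\frac w{2D}\big(f_t(\mathbf V_t)-4R\delta_t\big)\le\|\hat{\mathbf V}_t-\mathbf W_t\|-\|\hat{\mathbf V}_{t+\tau}-\mathbf W_t\|+\frac{J_{\rm CC}}\alpha\varepsilon_t.$$
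Over $\tau<t\le T$, the distance terms sum to at most
$$\tau R+\sum_{t=2\tau+1}^T\big(\|\hat{\mathbf V}_t-\mathbf W_t\|-\|\hat{\mathbf V}_t-\mathbf W_{t-\tau}\|\big)\le\tau R+\tau\Pi_T,$$
since each difference is at most $p_t$. By (1), the first $\tau$ slots contribute at most $\tau DR$ to the regret. This proves (12). ■

**Corollary 1.** Under the assumptions of Theorem 2, with $B$, $R$, $\alpha$, $J_{\rm AP}$, and $J_{\rm CC}$ fixed,
$$\mathrm{RE}^{\rm d}_T=\mathcal O(\tau+\tau\Pi_T+\Delta_T).$$
If, in addition, $B\ge2$ and $J_{\rm CC}\Delta_T^{\rm CC}\le\alpha\Delta_T$, then (3) holds for every $\gamma\in(0,4)$. The latter condition is met when $J_{\rm CC}\le\alpha$, and also when the CC has accurate CSI, so that $\Delta_T^{\rm CC}=0$.

*Proof:* The growth rate follows from (12) and $\Delta_T^{\rm CC}\le\Delta_T$. If $B\ge2$, then $4R\le2D$, and (5) gives $q\le\sqrt\eta$. Hence
$$w\ge(1-q^2)\sum_{j=0}^{J-1}q^{2j}=1-q^{2J}\ge1-\eta^{J/2}.$$
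The right-hand side of (12) is therefore at most $\tau DR+\frac{2D}{1-\eta^{J/2}}(\tau R+\tau\Pi_T+2\Delta_T)$. The second part of (5) gives (3). ■

**Remark 4.** Linear growth in $J_{\rm CC}$ of the error coefficient in (12) is necessary. Suppose $\mathrm{RE}^{\rm d}_T\le c_0+c_1\Pi_T+c_2\Delta_T$, where no coefficient depends on $T$ and $c_1$ does not depend on $J_{\rm CC}$. Letting $T\to\infty$ in the example of Proposition 1 gives $c_2\ge J_{\rm CC}/8-c_1\sqrt{J_{\rm CC}}/2$.

**Remark 5.** The condition $\tau_l=0$ cannot be removed from Theorem 2. Take a scalar system with $P^1_{\max}=1$, accurate CSI, $W_t=0$, $J_{\rm CC}=0$, and $\tau_l=\tau_r=1$. Let $H_t=\sqrt2$ for even $t$ and $H_t=0$ for odd $t$. The precoders of even slots are updated only with zero gradients. Thus $V_2=1$ gives linear regret, although $\Pi_T=\Delta_T=0$.

## VI. Conclusions

Under the strong convexity on which its original proof relies, the main regret bound for SOPIP follows from the single recursion (8), with no loss in the constants. Without that condition, the bound can fail because errors accumulate over the CC's steps. For zero local delay, a telescoping argument gives a corrected bound for all bounded channels. It retains the original growth rate for fixed algorithm parameters, and the original constants when the CC has accurate CSI or takes at most $\alpha$ steps.

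## Appendix: Proof of Lemma 1

*Proof:* We drop the index $s$ and put $\mathbf Y=\mathbf X-\mathbf W$ and $\mathbf S=\mathbf X^+-\mathbf X$. Since $\mathbf A^2\preceq B\mathbf A$, we have $\|\mathbf A\mathbf Y\|^2\le Bf(\mathbf X)$.

Let $a=\|(\mathbf I-\mathbf A/\alpha)\mathbf Y\|$, so that $a\le\|\mathbf Y\|\le R$. Then
$$2R(\|\mathbf Y\|-a)\ge\|\mathbf Y\|^2-a^2\ge\Big(\frac2\alpha-\frac B{\alpha^2}\Big)f(\mathbf X)=\frac{1-q^2}Bf(\mathbf X).$$
Together with (6), this proves (9).

If $\mathbf E=\mathbf 0$, nonexpansiveness and $\mathcal P\{\mathbf X\}=\mathbf X$ give $\|\mathbf S\|\le\sqrt{Bf(\mathbf X)}/\alpha$. Thus
$$\sqrt{f(\mathbf X^+)}\ge\sqrt{f(\mathbf X)}-\sqrt B\,\|\mathbf S\|\ge q\sqrt{f(\mathbf X)},$$
which proves (10).

For (11), suppose $f(\mathbf X^+)>f(\mathbf X)$. The optimality condition of the projection is
$$\langle\nabla f(\mathbf X)+\mathbf E+\alpha\mathbf S,\ \mathbf X^+-\mathbf Z\rangle\le0,\qquad\mathbf Z\in\mathcal V.\tag{15}$$
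Let $\mathbf M=(\alpha\mathbf I-\mathbf A)\mathbf S$. Since $\mathbf 0\preceq\alpha\mathbf I-\mathbf A\preceq\alpha\mathbf I$, we have $\|\mathbf M\|^2\le\alpha\langle\mathbf M,\mathbf S\rangle$. Taking $\mathbf Z=\mathbf X$ in (15), we obtain
$$\begin{aligned}0<f(\mathbf X^+)-f(\mathbf X)&=2\langle\nabla f(\mathbf X),\mathbf S\rangle+\langle\mathbf A\mathbf S,\mathbf S\rangle\\&\le2\delta\|\mathbf S\|-\alpha\|\mathbf S\|^2-\langle\mathbf M,\mathbf S\rangle\le\frac{\delta^2-\|\mathbf M\|^2}\alpha.\end{aligned}$$
Hence $\|\mathbf M\|\le\delta$. Since $\nabla f(\mathbf X)+\alpha\mathbf S=\nabla f(\mathbf X^+)+\mathbf M$, taking $\mathbf Z=\mathbf W$ in (15) gives
$$f(\mathbf X^+)=\langle\nabla f(\mathbf X^+),\mathbf X^+-\mathbf W\rangle\le\|\mathbf E+\mathbf M\|\,R\le2R\delta.\qquad■$$
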